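# ADVERSARIAL RADEMACHER COMPLEXITY WITHOUT COVERING NUMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adversarial Rademacher complexity controls the gap between robust training error and robust test error. Xiao, Fan, Sun and Luo bounded it for neural networks of any depth by covering the weight space at every scale and applying Dudley's entropy integral. We prove their theorem with no covers, no chaining and no entropy integral. We choose two networks that maximize a Hölder ratio of the Rademacher sum. All nearby pairs then have a large difference quotient, and a single moment estimate finishes the proof. The argument is self-contained and lowers the constant from 24 to 19. It also gives the $\|\cdot\|_{1,\infty}$-norm bound and the multi-class bound.

## 1 INTRODUCTION

A network trained to resist small input perturbations is often much less robust on new data than on its training set (Madry et al. (2017)). Khim & Loh (2018) and Yin et al. (2019) bounded this gap by the Rademacher complexity of the adversarial loss. For deep networks that quantity is hard to estimate layer by layer, since the worst perturbation depends on all the layers at once.

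Xiao et al. (2026) gave the first bound for arbitrary depth. Take depth $d$, width $h$, a 1-Lipschitz activation and Frobenius norm bounds $M_1,\dots,M_d$. For $m$ samples of Euclidean norm at most $B$ and attacks of Euclidean radius $\epsilon$, their bound is

$$\mathcal O\left(\frac{(B+\epsilon)h\sqrt{d\log d}\prod_{l=1}^dM_l}{\sqrt m}\right).$$

They first show that the adversarial functions are Lipschitz in the weights. They then count covers and apply Dudley's chaining theorem. The last step matters: rounding to one cover and bounding the rounding error in the worst case would cost an extra factor of order $\sqrt{\log m}$.

We keep the Lipschitz estimate and replace everything after it. This paper makes two contributions.

1. We prove the full theorem, with a smaller constant, by examining one extremal pair of networks. The only probabilistic estimate needed is Khintchine's inequality for one even moment, which we also prove.

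2. We show that the same steps give the other two upper bounds of Xiao et al., for the $\|\cdot\|_{1,\infty}$-norm and for multi-class margins.

## 2 PRELIMINARIES

### 2.1 ADVERSARIAL RADEMACHER COMPLEXITY

**Hypothesis Class.** Let $W=(W_1,\dots,W_d)$, where $W_l$ is an $h_l\times h_{l-1}$ matrix, $h_0=q$ and $h_d=1$. Put

$$f_W(x)=W_d\,\rho(W_{d-1}\,\rho(\cdots\rho(W_1x)\cdots)),\qquad \mathcal W=\{W:\|W_l\|\le M_l\text{ for all }l\}.\tag{1}$$

The activation $\rho$ acts coordinatewise, is $L_\rho$-Lipschitz and satisfies $\rho(0)=0$. The last condition is used in the original proof and stated in its journal version. We assume that every $M_l>0$, since otherwise all the networks vanish. Thus $\mathcal W$ is a compact convex set of positive volume in $\mathbb R^N$, where

$$N=\sum_{l=1}^dh_lh_{l-1}.$$

**Adversarial Function Class.** Fix $1\le p\le\infty$, $\epsilon\ge0$ and a sample $S=\{(x_i,y_i)\}_{i=1}^m$ in $\mathbb R^q\times\{\pm1\}$. Write $\|X\|_{p,\infty}=\max_i\|x_i\|_p$, and let

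$$\tilde f_W(x,y)=\inf_{\|x'-x\|_p\le\epsilon}yf_W(x'),\qquad\tilde{\mathcal F}=\{\tilde f_W:W\in\mathcal W\}.\tag{2}$$

With independent uniform signs $\sigma_i$, the adversarial Rademacher complexity is

$$\mathcal R_S(\tilde{\mathcal F})=\frac1m\,\mathbb E_\sigma\sup_{W\in\mathcal W}\sum_{i=1}^m\sigma_i\tilde f_W(x_i,y_i).$$

All logarithms are natural.

### 2.2 MOMENTS OF RADEMACHER SUMS

**Proposition 1** (Khintchine's inequality). *For real $a_1,\dots,a_m$ and an integer $k\ge1$,*

$$\mathbb E_\sigma\Big(\sum_i\sigma_ia_i\Big)^{2k}\le\Big(k\sum_ia_i^2\Big)^k.$$

Appendix A.1 contains the short classical proof.

## 3 RELATED WORK

**Adversarial Rademacher Complexity.** Linear classes were treated by Khim & Loh (2018) and Yin et al. (2019), and two-layer networks by Awasthi et al. (2020). The theorem we reprove is due to Xiao et al. (2026), whose journal version retains the covering approach. Two other bounds for deep networks also use covers. Mustafa et al. (2022) cover the perturbation set. Xiao et al. (2024) combine Maurey sparsification with Dudley's integral, and obtain logarithmic dependence on width under spectral and entrywise $\ell_1$ constraints.

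**Lipschitz Parametrizations.** Weight perturbation estimates are standard; see Neyshabur et al. (2018). Li et al. (2018) and Long & Sedghi (2020) turn them into generalization bounds through covering numbers. Step 1 below is such an estimate. Its use in the adversarial setting comes from Xiao et al. (2026).

**Suprema from Difference Quotients.** Bounding the oscillation of a random function by a double integral of its difference quotients goes back to Garsia, Rodemich & Rumsey (1970). In analysis the corresponding result is the fractional Morrey inequality (Di Nezza et al. (2012), Section 8). Our inequality (6) is of this type. Its proof also uses familiar devices. Pairs that maximize a Hölder ratio appear in the study of Morrey extremals (Hynd & Seuffert (2018); Brasco et al. (2023)). Absorbing a fraction of a Hölder seminorm is common in elliptic regularity theory. Shrinking a convex body toward an optimizer is the volume argument of Blum & Kalai (1999). Our contribution is to combine these devices into a direct proof with the required dependence on $N$ and $d$. No result from these papers is assumed.

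## 4 A SOLUTION BY ONE EXTREMAL PAIR

The following is Theorem 1 of Xiao et al., with 19 in place of 24.

**Theorem 1** (Frobenius Norm Bound). *If the matrix norm in (1) is the Frobenius norm, then*

$$\mathcal R_S(\tilde{\mathcal F})\le\frac{19}{\sqrt m}\max\{1,q^{\frac12-\frac1p}\}(\|X\|_{p,\infty}+\epsilon)L_\rho^{d-1}\sqrt{\sum_{l=1}^dh_lh_{l-1}\log(3d)}\ \prod_{l=1}^dM_l.$$

Proof: By the triangle and Hölder inequalities, every perturbed sample point has Euclidean norm at most $b=\max\{1,q^{1/2-1/p}\}(\|X\|_{p,\infty}+\epsilon)$. Define a constant $D$ and a metric $\delta$ on $\mathcal W$ by

$$D=2bL_\rho^{d-1}\prod_{l=1}^dM_l,\qquad\delta(W,V)=\min\Big\{1,\ \sum_{l=1}^d\frac{\|W_l-V_l\|}{2M_l}\Big\}.$$

Let $k=\lceil2N\log(3d)\rceil$. Since $\log(3d)>1$, we have $2N\le k\le3N\log(3d)$.

**Step 1: Dependence on the Weights.** Let $\|x\|\le b$. We use $\|Az\|\le\|A\|\|z\|$, $\|\rho(z)-\rho(z')\|\le L_\rho\|z-z'\|$ and $\rho(0)=0$. By induction, the vector to which $W_l$ is applied has norm at most $bL_\rho^{l-1}\prod_{j<l}M_j$. In particular $\|f_W(x)\|\le D/2$, so any two outputs differ by at most $D$.

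Replacing $W_l$ by $V_l$ changes the product at layer $l$ by at most $\|W_l-V_l\|\,bL_\rho^{l-1}\prod_{j<l}M_j$. Each later layer $j$ multiplies the size of this change by at most $L_\rho M_j$. The output therefore moves by at most $D\|W_l-V_l\|/(2M_l)$. Replacing the layers one at a time, and taking the better of the two bounds, gives

$$\|f_W(x)-f_V(x)\|\le D\,\delta(W,V).\tag{3}$$

The infima of two bounded functions differ by at most their uniform distance. Hence, for every $i$,

$$|\tilde f_W(x_i,y_i)-\tilde f_V(x_i,y_i)|\le D\,\delta(W,V).\tag{4}$$

**Step 2: Difference Quotients.** Put

$$Z(W)=\sum_{i=1}^m\sigma_i\tilde f_W(x_i,y_i),\qquad Q(W,V)=\frac{|Z(W)-Z(V)|}{\delta(W,V)},$$

with $Q(W,W)=0$. By (4) and Proposition 1, every fixed pair satisfies

$$Q(W,V)\le mD\qquad\text{and}\qquad\mathbb E_\sigma\,Q(W,V)^{2k}\le(kmD^2)^k.\tag{5}$$

**Step 3: The Extremal Pair.** Let $U,U'$ be uniform on $\mathcal W$, independent of each other and of $\sigma$. We claim that, for each fixed $\sigma$,

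$$\max Z-\min Z\le4e\,\big(\mathbb E_{U,U'}\,Q(U,U')^{2k}\big)^{1/(2k)}.\tag{6}$$

We may assume that $Z$ is not constant. Choose a pair $W\ne V$ that maximizes

$$\frac{|Z(W)-Z(V)|}{\sqrt{\delta(W,V)}}.$$

Such a pair exists because this ratio equals $Q\sqrt\delta$. As $Q$ is bounded, that function is continuous on the compact set $\mathcal W\times\mathcal W$ and vanishes on the diagonal. Call the maximum $H$, and let $r=\delta(W,V)\in(0,1]$. Since $\delta\le1$, we have $\max Z-\min Z\le H$.

Set $t=r/(9d)$. By convexity, the shrunken copies $(1-t)W+t\mathcal W$ and $(1-t)V+t\mathcal W$ lie in $\mathcal W$. Each occupies a fraction $t^N$ of its volume. Their points are within $\delta$-distance $td=r/9$ of $W$ and of $V$, respectively.

With probability $t^{2N}$, the point $U$ falls in the first copy and $U'$ in the second. On this event, the maximality of $H$ and the triangle inequality give

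$$|Z(U)-Z(U')|\ge H\sqrt r-2H\sqrt{r/9}=\frac{H\sqrt r}{3},\qquad\delta(U,U')\le r+\frac{2r}9\le\frac{4r}3.$$

So $Q(U,U')\ge H/(4\sqrt r)$ on this event, and

$$\mathbb E_{U,U'}\,Q(U,U')^{2k}\ge\Big(\frac r{9d}\Big)^{2N}\Big(\frac H{4\sqrt r}\Big)^{2k}\ge\Big(\frac H{4e}\Big)^{2k}.$$

The last inequality uses $r^{2N-k}\ge1$ and $(9d)^{2N}\le(3d)^{4N}\le e^{2k}$. This proves (6).

**Step 4: Averaging over the Signs.** Since $Z$ and $-Z$ have the same law, (6), Jensen's inequality and (5) give

$$2m\,\mathcal R_S(\tilde{\mathcal F})=\mathbb E_\sigma(\max Z-\min Z)\le4e\,\big(\mathbb E_{U,U'}\mathbb E_\sigma\,Q(U,U')^{2k}\big)^{1/(2k)}\le4eD\sqrt{km}.$$

Substitute the value of $D$, and use $k\le3N\log(3d)$ and $4e\sqrt3<19$. $\square$

Remark: Near a maximizer of $Z$ itself, (5) only supplies the Lipschitz constant $mD$. The neighborhood on which $Z$ is known to stay large then shrinks with $m$, which produces a logarithm of $m$. At the extremal pair, the number $H$ that we want to bound is also the Hölder constant of $Z$. The radius $r/9$ therefore works for every $m$. If $r$ is small, the gain $r^{-k}$ in the moment pays for the loss $r^{2N}$ in volume.

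The proof never uses an inner product, so it also applies to $\|A\|_{1,\infty}$, the largest $\ell_1$-norm of a row of $A$.

**Theorem 2** ($\|\cdot\|_{1,\infty}$-Norm Bound). *If the matrix norm in (1) is $\|\cdot\|_{1,\infty}$, then*

$$\mathcal R_S(\tilde{\mathcal F})\le\frac{19}{\sqrt m}(\|X\|_{p,\infty}+\epsilon)L_\rho^{d-1}\sqrt{N\log(3d)}\ \prod_{l=1}^dM_l.$$

The substitutions are given in Appendix A.2.

## 5 MULTI-CLASS MARGIN BOUNDS

Now let $h_d=K\ge2$, with labels in $\{1,\dots,K\}$. For $\gamma>0$, define the margin and the ramp function by

$$M(z,y)=z_y-\max_{j\ne y}z_j,\qquad\phi_\gamma(s)=\min\{1,\max\{0,1-s/\gamma\}\}.$$

Let $\tilde\ell_{\mathcal F}$ be the class of adversarial losses

$$\tilde\ell_W(x,y)=\sup_{\|x'-x\|_p\le\epsilon}\phi_\gamma(M(f_W(x'),y)),\qquad W\in\mathcal W.$$

**Theorem 3.** *Under Frobenius norm constraints,*

$$\mathcal R_S(\tilde\ell_{\mathcal F})\le\frac{38}{\gamma\sqrt m}\max\{1,q^{\frac12-\frac1p}\}(\|X\|_{p,\infty}+\epsilon)L_\rho^{d-1}\sqrt{N\log(3d)}\ \prod_{l=1}^dM_l.$$

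*Under $\|\cdot\|_{1,\infty}$ constraints, the same bound holds without the factor $\max\{1,q^{1/2-1/p}\}$.*

This implies Theorem 4 of Xiao et al., which has $48K$ in place of 38. The proof is in Appendix A.3.

## 6 CONCLUSION

The bound of Xiao et al. follows from a weight perturbation estimate, one extremal pair and one even moment. The first of these is common to both proofs. The other two replace the covering estimate for norm balls, the construction of a cover of $\tilde{\mathcal F}$, Dudley's theorem and the evaluation of the entropy integral. Dudley's theorem in turn rests on a maximal inequality for finite classes and a sum over scales, and neither is needed here.

## REFERENCES

P. Awasthi, N. Frank, and M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. *ICML*, 2020.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

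L. Brasco, F. Prinari, and F. Sk. On Morrey's inequality in Sobolev–Slobodeckiĭ spaces. arXiv:2309.06058, 2023.

E. Di Nezza, G. Palatucci, and E. Valdinoci. Hitchhiker's guide to the fractional Sobolev spaces. *Bull. Sci. Math.*, 136, 2012.

A. M. Garsia, E. Rodemich, and H. Rumsey, Jr. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana Univ. Math. J.*, 20, 1970.

R. Hynd and F. Seuffert. Extremal functions for Morrey's inequality. arXiv:1810.04393, 2018.

J. Khim and P.-L. Loh. Adversarial risk bounds via function transformation. arXiv:1810.09519, 2018.

X. Li, J. Lu, Z. Wang, J. Haupt, and T. Zhao. On tighter generalization bound for deep neural networks: CNNs, ResNets, and beyond. arXiv:1806.05159, 2018.

P. M. Long and H. Sedghi. Generalization bounds for deep convolutional neural networks. *ICLR*, 2020.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. arXiv:1706.06083, 2017.

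W. Mustafa, Y. Lei, and M. Kloft. On the generalization analysis of adversarial learning. *ICML*, 2022.

B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.

J. Xiao, Y. Fan, R. Sun, and Z.-Q. Luo. Adversarial Rademacher complexity of deep neural networks. *JMLR*, 27, 2026; arXiv:2211.14966, 2022. The theorem numbers and constants quoted above are those of the earlier conference-format manuscript with this title.

J. Xiao, R. Sun, Q. Long, and W. J. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.

D. Yin, K. Ramchandran, and P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

## A REMAINING PROOFS

### A.1 PROOF OF PROPOSITION 1

Expand the power and take expectations. Only monomials in which every $\sigma_i$ has an even exponent survive, and their coefficients are nonnegative. Replacing the signs by independent standard Gaussians $g_i$ can only increase the sum, since their odd moments vanish and their even moments are at least 1. Thus

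$$\mathbb E\Big(\sum_i\sigma_ia_i\Big)^{2k}\le\mathbb E\Big(\sum_ig_ia_i\Big)^{2k}=1\cdot3\cdots(2k-1)\,\Big(\sum_ia_i^2\Big)^k.$$

The $k$ numbers $1,3,\dots,2k-1$ have mean $k$, so their product is at most $k^k$. $\square$

### A.2 PROOF OF THEOREM 2

In the proof of Theorem 1, measure vectors in $\ell_\infty$ and matrices in $\|\cdot\|_{1,\infty}$, and take $b=\|X\|_{p,\infty}+\epsilon$. Every perturbed sample point satisfies $\|x'\|_\infty\le\|x'\|_p\le b$. Also $\|Az\|_\infty\le\|A\|_{1,\infty}\|z\|_\infty$, and $\rho$ is $L_\rho$-Lipschitz in $\ell_\infty$. These are the properties used in Step 1. Steps 2–4 are unchanged. $\square$

### A.3 PROOF OF THEOREM 3

The proof of (3) does not use $h_d=1$. So (3) holds for vector outputs, in $\ell_2$ or $\ell_\infty$ according to the choice of matrix norm. The map $z\mapsto M(z,y)$ is 2-Lipschitz in both norms, and $\phi_\gamma$ is $1/\gamma$-Lipschitz. Taking suprema over the perturbations gives

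$$|\tilde\ell_W(x_i,y_i)-\tilde\ell_V(x_i,y_i)|\le\frac{2D}\gamma\,\delta(W,V).$$

This is (4) with $\tilde\ell$ in place of $\tilde f$ and $2D/\gamma$ in place of $D$. Steps 2–4 use no other property of the functions, so they give the stated bounds. $\square$
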